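\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Exp}{\mathsf E}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\Xh}{\widehat{\X}}
\newcommand{\Dr}{{\cal L}}
\newcommand{\A}{{\cal A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Saturated Slotted Aloha with Exponential Backoff: A Short Proof of the
Stability Condition and a Corrected Recurrence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the Markov chain of slotted Aloha with $N\ge2$ saturated users and
backoff law $i\mapsto b^{-i-i_0}$, where $b>1$ and $i_0\ge0$. Barletta and
Borgonovo stated that this chain is ergodic for $i_0>1$, null recurrent for
$0<i_0\le1$, and transient for $i_0=0$. We derive in less than a page, from one
exact drift identity, that it is ergodic if and only if $i_0>1$, and we give a
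short direct proof of transience for $i_0=0$. The remaining assertion is false
for every $N\ge3$. We prove its correct form: for $0<i_0\le1$ the chain is null
recurrent if $i_0\ge(N-2)/(N-1)$, and transient otherwise.
\end{abstract}

%---------------------------------------------------
\section{Introduction}\label{sec:intro}

In the Aloha protocol \cite{abramson}, users share a channel without
coordination, and simultaneous transmissions are lost. A user that observes only
its own collisions can react to congestion by transmitting less often. Under
exponential backoff (EB), a user whose packet has collided $i$ times transmits
in the next slot with probability
\begin{equation}\label{eq:law}
p(i)=b^{-i-i_0},\qquad b>1,\quad i_0\ge0 .
\end{equation}
We study $N$ \emph{saturated} users, each of which always has a packet to send.
Their collision counts, or backoff indexes, form a Markov chain (MC). The
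problem is to decide when this MC is ergodic, null recurrent, or transient.

\subsection*{State of the Art}

With an infinite population, binary EB is unstable at every positive arrival
rate \cite{aldous}, and so is every backoff protocol \cite{gl}. For finitely many
users with queues, bounds on the stable arrival rates appear in
\cite{goodman,hastad,ammal}. The saturated model is usually analyzed through the
decoupling approximation of \cite{bianchi}.

Barletta and Borgonovo \cite{bb} studied the saturated MC without this
approximation. Their main result states that it is (i) ergodic for $i_0>1$,
(ii) null recurrent for $0<i_0\le1$, and (iii) transient for $i_0=0$. Their
argument follows the indexes along long runs of collisions. It dominates the
spread of the indexes by an auxiliary MC, counts multiple collisions, bounds the
mean time to a success from both sides, and then recurses on $N$.

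Combes, Mathieu, and Bonald \cite{cmb} give a short proof of (i) and (ii) for
$N=2$. For $N>2$ they obtain a criterion in terms of the stationary probability
$\psi(n)$ that the channel of an $n$-user system is busy. The MC is ergodic if
$\psi(n)<1/b$ for all $n<N$, and it is not if $\psi(N-1)>1/b$. The proof uses
induction on $N$, coupling times, a hierarchy of scales, and a drift condition
at random times. Their theorem leaves $\psi$ unevaluated, gives the explicit
sufficient condition $1-(1-b^{-i_0})^{N-1}<1/b$, and does not separate null
recurrence from transience.

\subsection*{Contributions}

The result of \cite{bb} cannot be proved as stated, because (ii) is false for
$N\ge3$. For example, three users with $i_0=1/4$ form a transient MC. We prove
(i), (iii), and every true case of (ii), and we disprove the other cases. For all
$N\ge2$ and $b>1$, the saturated MC is
\begin{itemize}
\item ergodic if $i_0>1$;
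\item null recurrent if $0<i_0\le1$ and $i_0\ge(N-2)/(N-1)$;
\item transient if $i_0=0$ or $0<i_0<(N-2)/(N-1)$.
\end{itemize}

The simplification comes from identity \eqref{eq:drift}. It shows that the
inverse transmission probabilities of all users have the same drift, except for
a term with the sign of $i_0-1$. Both directions of the ergodicity condition
follow, with no induction, coupling, or tail estimate. The proof for $i_0=0$ uses
no lemma at all. These two results need only Secs.~\ref{sec:drift} and
\ref{sec:short}. The rest of the paper, which is longer, locates the boundary
between null recurrence and transience. We do not treat the auxiliary results of
\cite{bb} on the first success time, or its application to unsaturated queues.

Several ingredients have earlier sources. Inverse transmission probabilities
occur in the potential function of \cite{ammal}, and the stationary form of
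\eqref{eq:drift} is an exact counterpart of the decoupled throughput formula
\cite[Eq.~(21)]{cmb}. Averaging a drift over smaller subsystems is the method of
induced chains \cite{fmm}, and it underlies the criterion of \cite{cmb}. We carry
out this averaging by a compactness argument familiar from stochastic
persistence \cite{benaim}. The submartingale test for non-ergodicity is standard
\cite{fmm}. The reference user of Sec.~\ref{sec:tools} is a decoupled user in the
sense of \cite{bianchi}, and also serves in \cite{cmb} for $N=2$.

\subsection*{Organization}

Sec.~\ref{sec:model} defines the MC. Sec.~\ref{sec:prelim} collects the lemmas,
Sec.~\ref{sec:main} proves the classification, and Sec.~\ref{sec:concl}
concludes. The appendices prove two estimates used only for the corrected
recurrence condition.

%---------------------------------------------------
\section{Backoff Model}\label{sec:model}

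\subsection*{Notation}

We write $\Pr_\x$ and $\Exp_\x$ for the MC started at $\x$, and $\mu(f)$ for
$\int f\,d\mu$. The letters $c$ and $C$ denote positive constants that may change
from line to line. They depend only on $N$, $b$, and $i_0$, as do the constants
in $O(\cdot)$. The relation $f\asymp g$ means $cg\le f\le Cg$.

For a function $f$ of the state, $\Delta f=f(\X_1)-f(\X_0)$ is its increment and
$\Dr f(\x)=\Exp_\x[\Delta f]$ is its drift. We use Dynkin's formula: if
$\sup_\x\Exp_\x|\Delta f|<\infty$ and the stopping time $\tau$ has finite mean,
then
\begin{equation}\label{eq:dynkin}
\Exp_\x f(\X_\tau)-f(\x)=\Exp_\x\sum_{t<\tau}\Dr f(\X_t).
\end{equation}

\subsection*{Exponential Backoff Model}

Throughout, $N\ge2$ and $b>1$. The state at the start of slot $t$ is
$\X_t=(X_1(t),\ldots,X_N(t))\in\mathbb N_0^N$. In state $\x$ the users transmit
independently, user $u$ with probability $p_u=p(x_u)$. A lone transmitter
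succeeds and its index becomes $0$. If several users transmit, each of their
indexes increases by one. Silent users keep their indexes. Set
\[
q=b^{-i_0},\qquad W_u=\frac1{p_u},\qquad
\gamma_u=1-\prod_{v\ne u}(1-p_v),\qquad s_u=p_u(1-\gamma_u).
\]
Thus $\gamma_u$ is the probability that a user other than $u$ transmits, and
$s_u$ is the probability that $u$ succeeds. Their sum $B=\gamma_u+s_u$ is the
probability that the channel is busy, and does not depend on $u$. We denote by
$r=r(\x)$ the second largest of $p_1,\ldots,p_N$, counted with multiplicity.

If $i_0>0$, then $s_u\ge\theta p_u$ with $\theta=(1-q)^{N-1}>0$, and the MC is
irreducible and aperiodic. Indeed, one success of each user leads to the all-zero
state $\zero$, which has a self-loop. To reach $\x$ from $\zero$, choose $m$ with
$x_m$ minimal. Let each $u\ne m$ collide $x_u-x_m$ times with $m$, let $m$
succeed, and let all users collide $x_m$ times.

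In \cite{bb} the indexes are listed in increasing order. Sorting does not affect
the classification, so we keep the users labeled.

%---------------------------------------------------
\section{Preliminary Results}\label{sec:prelim}

\subsection{Tools for the Ergodicity Condition}\label{sec:drift}

\begin{lemma}\label{lem:drift}
Let $\kappa=b^{i_0}-b$. In every state, $\Exp_\x|\Delta W_u|\le b$ and
\begin{equation}\label{eq:drift}
\Dr W_u=g_u\triangleq bB-1+\kappa s_u .
\end{equation}
In particular, for $u\ne v$,
\begin{equation}\label{eq:diff}
\Dr(W_u-W_v)=-\kappa\,(p_v-p_u)\prod_{j\ne u,v}(1-p_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
User $u$ transmits with probability $1/W_u$, and $W_u$ then changes by at most
$bW_u$. A collision multiplies $W_u$ by $b$ and a success resets it to $b^{i_0}$.
Hence
\[
\Dr W_u=p_u\gamma_u(b-1)W_u+s_u(b^{i_0}-W_u)=b\gamma_u-1+b^{i_0}s_u .
\]
Substituting $\gamma_u=B-s_u$ gives \eqref{eq:drift}, and subtracting gives
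\eqref{eq:diff}.
\end{IEEEproof}

We now allow the index $\infty$, with $p(\infty)=0$ and $\infty+1=\infty$. The
state space becomes the compact space $\Omega=(\mathbb N_0\cup\{\infty\})^N$, on
which $B$, $s_u$, $g_u$, and $r$ are continuous. For $J\subseteq\{1,\ldots,N\}$,
the \emph{face} $\Omega_J$ consists of the states in which exactly the users in
$J$ have finite indexes. The MC never leaves its face, and on $\Omega_J$ it is
the backoff MC with $|J|$ users.

\begin{lemma}\label{lem:limit}
For any states $\x_n$ and any $T_n\to\infty$, the averages
$\mu_n=T_n^{-1}\sum_{t<T_n}\Pr_{\x_n}(\X_t\in\cdot)$ have a subsequence that
converges weakly on $\Omega$. Its limit is a finite mixture of stationary
distributions, each carried by a single face.
\end{lemma}
\begin{IEEEproof}
This is the Krylov--Bogolyubov argument. A limit $\mu$ exists by compactness. For
each set of transmitters, both its probability and the resulting state are
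continuous in $\x$. Hence $\Dr f$ is continuous whenever $f$ is. Telescoping
gives $|\mu_n(\Dr f)|\le2\max|f|/T_n$, so $\mu(\Dr f)=0$ and $\mu$ is stationary.
Since the MC never changes face, the restriction of $\mu$ to each face is
invariant.
\end{IEEEproof}

\subsection{Tools for the Recurrence Condition}\label{sec:tools}

In this subsection $0<i_0\le1$. Let $\A$ be the set of states in $\mathbb N_0^N$
with at least one zero index, and let $\sigma=\min\{t\ge1:\X_t\in\A\}$.

\begin{lemma}\label{lem:return}
If $\min_u x_u=1$, then $\Exp_\x\sigma\le C$. If $\x\in\A$, then
$\Pr_\x(\sigma>1)\le Nr(\x)$ and $\Exp_\x[\sigma-1]\le Cr(\x)$.
\end{lemma}
\begin{IEEEproof}
Let $K=(b-1)N/\theta$. Put $V=K+\min_uW_u$ outside $\A$ and $V=0$ on $\A$. For
$\x\notin\A$, let $m$ be a user of smallest index. Then $V$ can increase only if
$m$ collides, and it drops to zero if $m$ succeeds. Since $\gamma_m\le Np_m$,
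\[
\Dr V\le(b-1)\gamma_m-s_m(W_m+K)\le(b-1)Np_m-\theta-\theta Kp_m=-\theta .
\]
Thus $\Exp_\x\sigma\le V(\x)/\theta$, which proves the first claim. To leave
$\A$, a given user of index $0$ must collide. This has probability at most
$Nr(\x)$, and on leaving $\A$ the smallest index is $1$.
\end{IEEEproof}

Let $\{\Xh_n\}$ be the MC observed only while it is in $\A$, and let $Q$ be its
transition matrix. Thus $\Xh_n=\X_{\sigma_n}$, where $\sigma_0=0$ and $\sigma_n$
is the time of the $n$-th return to $\A$. By Lemma~\ref{lem:return},
$\Exp_\x\sigma_n\le Cn$ for $\x\in\A$.

The \emph{reference user} is a single user whose transmissions collide with fixed
probability $q$. Its index $Y_t$ moves from $k$ to $k+1$ with probability
$qp(k)$, is reset to $0$ with probability $(1-q)p(k)$, and otherwise stays at
$k$. Define
\[
h_t(k)=\Pr(Y_t=0\mid Y_0=k),\qquad \nu_t=h_t(0),\qquad w(k)=1/p(k).
\]

\begin{lemma}\label{lem:ref}
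For $t\ge1$, we have $\nu_t\asymp t^{i_0-1}$ if $0<i_0<1$, and
$\nu_t\asymp1/\ln(t+1)$ if $i_0=1$. In both cases $h_t(k)$ is positive and
nonincreasing in $k$, and
\begin{equation}\label{eq:smooth}
\left|\frac{h_t(k')}{h_t(k)}-1\right|\le\frac{Cw(k)}{t},
\qquad k'\in\{0,k+1\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ref}.
\end{IEEEproof}

These two lemmas describe the regime in which $r$ is small. One user then holds
the channel at index $0$ and recovers quickly from each collision. Every other
user sees a collision probability close to $q$, like the reference user.

%---------------------------------------------------
\section{Main Results}\label{sec:main}

\subsection{Capture and Ergodicity}\label{sec:short}

\begin{theorem}\label{th:zero}
Let $N\ge2$, $b>1$, and $i_0=0$. From any initial state, almost surely all
indexes but one tend to infinity, so every state is transient. Moreover,
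$\Pr(\min_uX_u(t)=0)\to1$.
\end{theorem}
\begin{IEEEproof}
First suppose that user $m$ has index $0$ and that all other indexes are at least
$n\ge1$. Let $S=\sum_{u\ne m}p_u$, with value $S_t$ at time $t$. Call a slot a
\emph{failure} if $m$ has index $1$ and another user transmits. At index $0$,
user $m$ transmits surely. Hence, until the first failure, $m$ has index $0$ or
$1$, no other user succeeds, and $S$ does not increase.

Consider a slot before the first failure in which $m$ has index $0$. In this slot
the mean decrease of $S$ is
\[
(1-1/b)\sum_{u\ne m}p_u^2\ge(1-1/b)S^2/N .
\]
User $m$ collides with probability at most $S$. Its ensuing stay at index $1$ has
mean length $b$, so it contains a failure with probability at most $bS$. The
total decrease of $S$ is at most $S_0$. Summing over the slots considered, we get
\[
\Pr(\text{a failure ever occurs})\le b\,\Exp\sum S_t^2\le\frac{bNS_0}{1-1/b}.
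\]
Since $S_0\le Nb^{-n}$, we can fix $n$ so that this is at most $1/2$.

From any state, a state of the above form is reached with probability at least
$c$. While two or more users have index below $n$, let all of them transmit. This
takes at most $n$ slots, each with probability at least $b^{-nN}$. The next busy
slot is then a success of a given user of smallest index with probability at
least $(1-1/b)^{N-1}/N$.

By repeated trials, almost surely a run without failures eventually begins. Every
user transmits infinitely often, so in this run all indexes but one tend to
infinity, while the remaining one is at most $1$. It follows that
$\Pr(\min_uX_u(t)\ge2)\to0$ and $\Exp\,r(\X_t)\to0$. A collision has probability
at most $Nr$, so $y_t=\Pr(\min_uX_u(t)=1)$ satisfies
$y_{t+1}\le(1-1/b)y_t+N\,\Exp\,r(\X_t)$. Hence $y_t\to0$.
\end{IEEEproof}

\begin{theorem}\label{th:ergodic}
For $N\ge2$, $b>1$, and $i_0\ge0$, the MC is ergodic if and only if $i_0>1$.
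\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:zero} we may assume $i_0>0$.

Let $i_0\le1$, so that $\kappa\le0$. Start from a state with $D=W_1-W_2>0$, and
let $\tau$ be the first time at which $D\le0$. By \eqref{eq:diff}, $\Dr D\ge0$
before $\tau$. If $\tau$ had finite mean, \eqref{eq:dynkin} would give
$0\ge\Exp D(\X_\tau)\ge D(\X_0)>0$. So $\tau$ has infinite mean. The same then
holds for the hitting time of $\zero$, and the MC is not positive recurrent.

Let $i_0>1$, so that $\kappa>0$, and put $g=\sum_ug_u$. We claim that $\pi(g)<0$
for every stationary distribution $\pi$ on a face $\Omega_J$ with $|J|<N$.

For $v\in J$ and $K<\infty$, the increment of $\min(W_v,K)$ has mean zero under
$\pi$. It is dominated by $|\Delta W_v|$, which has mean at most $b$. Letting
$K\to\infty$ gives $\pi(g_v)=0$, that is,
\begin{equation}\label{eq:busy}
\pi(bB-1)=-\kappa\,\pi(s_v)<0 .
\end{equation}
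If $J$ is empty, then $B=0$ and again $\pi(bB-1)<0$. For $u\notin J$ we have
$s_u=0$ and $g_u=bB-1$. Therefore $\pi(g)=(N-|J|)\,\pi(bB-1)<0$, as claimed.

On the other hand, $g$ is the drift of the positive function $\sum_uW_u$, so
\[
\sum_{t<T}\Exp_\zero\,g(\X_t)\ge-N/q\qquad\text{for all }T .
\]
With $\x_n=\zero$, Lemma~\ref{lem:limit} thus yields a limit $\mu$ with
$\mu(g)\ge0$. By the claim, $\mu$ must give positive mass to the face
$\mathbb N_0^N$. The MC therefore has a stationary distribution. Being
irreducible and aperiodic, it is ergodic.
\end{IEEEproof}

In the notation of Sec.~\ref{sec:intro}, \eqref{eq:busy} says that $\psi(n)<1/b$
for every $n$ as soon as $i_0>1$. This is why the threshold does not depend on
$N$.

\subsection{Null Recurrence and Transience}\label{sec:rec}

Let $0<i_0\le1$. By Theorem~\ref{th:ergodic}, no face with $|J|\ge2$ carries a
stationary distribution. On all other faces $r=0$. Hence Lemma~\ref{lem:limit}
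gives
\begin{equation}\label{eq:capture}
\lim_{T\to\infty}\ \sup_\x\ \frac1T\sum_{t<T}\Exp_\x r(\X_t)=0 .
\end{equation}
We need the following version for $\{\Xh_n\}$.

\begin{lemma}\label{lem:rare}
Let $R(\ell)=\sup_{\x\in\A}\sum_{n<\ell}\Exp_\x r(\Xh_n)$. If $i_0=1$, then
$R(\ell)=o(\ell)$. If $0<i_0<1$, then $R(\ell)\le C\ell^a$ for some $a<1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rare}.
\end{IEEEproof}

\begin{theorem}\label{th:rec}
Let $N\ge2$, $b>1$, and $0<i_0\le1$. The MC is null recurrent if
$(N-1)(1-i_0)\le1$, and transient otherwise.
\end{theorem}
\begin{IEEEproof}
We compare the MC with $N-1$ independent reference users through the function
\[
F_t(\x)=\nu_t^{-1}\prod_{u=1}^Nh_t(x_u),\qquad t\ge1 .
\]

\emph{Step 1: one slot.} Let $\x\in\A$, with $x_m=0$, and put
$\xi_u=h_t(X_u(1))/h_t(x_u)-1$. By \eqref{eq:smooth},
$|\xi_u|\le(CW_u/t)\,{\bf 1}\{u\text{ transmits}\}$. These bounds are independent
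and have mean $C/t$. Expanding the product
$F_t(\X_1)/F_t(\x)=\prod_u(1+\xi_u)$ gives
\begin{equation}\label{eq:slot}
\Exp_\x\frac{F_t(\X_1)}{F_t(\x)}=1+\sum_u\Exp_\x\xi_u+O(t^{-2}),\qquad
\Exp_\x\left|\frac{F_t(\X_1)}{F_t(\x)}-1\right|\le\frac Ct,
\end{equation}
where
\[
\Exp_\x\xi_u=p_u\gamma_u\left(\frac{h_t(x_u+1)}{h_t(x_u)}-1\right)
+p_u(1-\gamma_u)\left(\frac{h_t(0)}{h_t(x_u)}-1\right).
\]
With $q$ in place of $\gamma_u$, the last expression equals
$\eta_u\triangleq h_{t+1}(x_u)/h_t(x_u)-1$, which is therefore $O(1/t)$. For
$u\ne m$ we have $q\le\gamma_u\le q+Nr$, so $\Exp_\x\xi_u=\eta_u+O(r/t)$. For
$u=m$ the second term vanishes and $\gamma_m\le Nr$, so $\Exp_\x\xi_m=O(r/t)$.
Finally,
\begin{equation}\label{eq:time}
\frac{F_{t+1}(\x)}{F_t(\x)}=\prod_{u\ne m}(1+\eta_u)
=1+\sum_{u\ne m}\eta_u+O(t^{-2}).
\end{equation}
This ratio is at least $\theta$, because $h_{t+1}\ge(1-q)h_t$.

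\emph{Step 2: the return to $\A$.} On the event $\sigma>1$ the first slot is a
collision, so $F_t(\X_1)\le F_t(\x)$, and the smallest index becomes $1$. The MC
then returns to $\A$ at the first success. By Lemma~\ref{lem:ref}, each colliding
transmission of a user $u$ multiplies $F_t$ by a positive factor in
$[1-CW_u/t,1]$, and the final success by a factor in $[1,1+CW_u/t]$. Hence
\[
\left|\frac{F_t(\X_\sigma)}{F_t(\X_1)}-1\right|
\le\frac Ct\sum_{1\le j<\sigma}\sum_u W_u(\X_j)\,
{\bf 1}\{u\text{ transmits in slot }j\}.
\]
Given $\X_1$, the double sum has mean $N\,\Exp[\sigma-1\mid\X_1]\le C$, by
Lemma~\ref{lem:return}. Since $\Pr_\x(\sigma>1)\le Nr$, we obtain
$\Exp_\x|F_t(\X_\sigma)-F_t(\X_1)|\le CrF_t(\x)/t$. Together with Step~1, this
shows that for all $\x\in\A$ the ratio $\Lambda=F_t(\Xh_1)/F_{t+1}(\x)$ satisfies
\begin{equation}\label{eq:step}
|\Exp_\x\Lambda-1|\le C\left(\frac{r(\x)}t+\frac1{t^2}\right),\qquad
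\Exp_\x|\Lambda-1|\le\frac Ct .
\end{equation}

\emph{Step 3: iteration.} For $0\le n\le\ell\le t$, let
$M_n=F_{t+\ell-n}(\Xh_n)/F_{t+\ell}(\x)$, so that $M_0=1$. The second bound in
\eqref{eq:step} gives $\Exp_\x M_n\le(1+C/t)^\ell\le C$, and then
$\Exp_\x|M_n-1|\le C\ell/t$. Since $M_nr\le r+|M_n-1|$, the first bound gives
\begin{equation}\label{eq:block}
\left|\frac{Q^\ell F_t(\x)}{F_{t+\ell}(\x)}-1\right|
\le C\sum_{n<\ell}\Exp_\x\!\left[M_n\left(\frac{r(\Xh_n)}t+\frac1{t^2}\right)\right]
\le C\left(\frac{R(\ell)}t+\frac{\ell^2}{t^2}\right).
\end{equation}
For $t=j^2\ge9$ and $\ell\le2j+1$, the right side is at most
$e_j=C(R(2j+1)+1)/j^2$. By Lemma~\ref{lem:rare}, $\sum_je_j<\infty$ if $i_0<1$,
and $e_j=o(1/j)$ if $i_0=1$.

Fix $j_0\ge3$ with $e_j\le1/2$ for all $j\ge j_0$, and put $t_0=j_0^2$. Cut the
interval $[t_0,t_0+n]$ at the perfect squares and apply \eqref{eq:block} to each
piece. As $Q$ preserves inequalities, $Q^nF_{t_0}/F_{t_0+n}$ lies between
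$\prod(1-e_j)$ and $\prod(1+e_j)$, where $j_0\le j\le\sqrt{t_0+n}$. Since
$F_t(\zero)=\nu_t^{N-1}$, Lemma~\ref{lem:ref} yields
\begin{equation}\label{eq:order}
Q^nF_{t_0}(\zero)\asymp n^{-(N-1)(1-i_0)}\quad(i_0<1),\qquad
Q^nF_{t_0}(\zero)=n^{o(1)}\quad(i_0=1).
\end{equation}

\emph{Step 4: visits to $\zero$.} A reference user with a positive index must
transmit in order to reach $0$, so $h_t(k)\le tp(k)/q$ for all $k\ge0$. Letting
the users succeed in turn shows that $Q^N(\x,\zero)\ge\prod_u\theta p_u$. Thus
$c\,{\bf 1}\{\x=\zero\}\le F_{t_0}(\x)\le CQ^N(\x,\zero)$ on $\A$, and
\[
c\,Q^n(\zero,\zero)\le Q^nF_{t_0}(\zero)\le C\,Q^{n+N}(\zero,\zero).
\]
The chains $\{\X_t\}$ and $\{\Xh_n\}$ visit $\zero$ equally often. By
\eqref{eq:order}, the mean number of visits is infinite exactly when
$(N-1)(1-i_0)\le1$. Theorem~\ref{th:ergodic} excludes positive recurrence.
\end{IEEEproof}

Theorem~\ref{th:rec} contradicts \cite[Th.~IV.1]{bb}, which asserts recurrence
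for every $i_0>0$. The argument there groups the states by their number of zero
indexes and shows that the finitely many groups communicate. The transition
probabilities between groups are positive but not bounded away from zero, so
recurrence does not follow. Each index does return to zero infinitely often, but
the $N$ indexes need not do so simultaneously.

Two further statements of \cite{bb} are affected by \eqref{eq:capture}. For
$0<i_0\le1$, the second smallest index has no proper limiting distribution. Also,
since $\sum_us_u\le q+Nr$, the long-run mean number of successes per slot is at
most $q<1$. Hence neither the limiting marginals in \cite[Th.~IV.5]{bb} nor the
unit throughput in \cite[Th.~IV.6]{bb} can occur in this range.

%---------------------------------------------------
\section{Conclusions}\label{sec:concl}

For $N\ge2$ saturated users and any base $b>1$, EB has two thresholds. Ergodicity
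holds exactly for $i_0>1$, and is decided by the sign of one coefficient in
\eqref{eq:drift}. Recurrence holds exactly when $i_0>0$ and
$i_0\ge(N-2)/(N-1)$. In particular, every fixed offset $i_0<1$ gives a transient
system once the number of users is large enough.

\appendices

%---------------------------------------------------
\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

\emph{Monotonicity.} Start two reference users at $Y_0=k$ and $Y'_0<k$. Let
$U_j,V_j,V'_j$, $j\ge0$, be independent and uniform on $[0,1]$, and put
$\rho(i)=qp(i)/(1-(1-q)p(i))$. In slot $j$, a user of index $i$ is reset if
$U_j<(1-q)p(i)$. Otherwise it moves up if its own variable, $V_j$ for $Y$ and
$V'_j$ for $Y'$, exceeds $1-\rho(i)$. From their meeting time $\tau$ on, let $Y$
follow $Y'$.

A reset of $Y$ forces a reset of $Y'$, and upward moves have size one. So
$Y'_t\le Y_t$ for all $t$, and $h_t(k)$ is nonincreasing in $k$. Consequently
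$\nu_{t+1}=\Exp[h_t(Y_1)\mid Y_0=0]\le\nu_t$.

\emph{The order of $\nu_t$.} Start at $0$, let $T=\min\{t\ge1:Y_t=0\}$, and let
$G$ be the largest index before $T$. Then $\Pr(G\ge n)=q^{n+1}$ for $n\ge1$.
Given $G$, the time $T-1$ is a sum of geometric variables with means
$w(1),\ldots,w(G)$, so $\Exp[T^2\mid G]\le Cb^{2G}$. Since $q<1<qb^2$,
\[
\Pr(T>t)\le\sum_{n\ge0}q^n\min(1,Cb^{2n}/t^2)\le Ct^{-i_0}.
\]
Conversely, the least $n$ with $b^n\ge2t$ gives
$\Pr(T>t)\ge q^{n+1}(1-p(n))^t\ge ct^{-i_0}$. Thus $H_t=\sum_{j=0}^t\Pr(T>j)$ has
order $t^{1-i_0}$ if $i_0<1$, and order $\ln(t+1)$ if $i_0=1$.

Decomposing at the last visit to $0$ gives
\[
\sum_{j=0}^n\nu_j\Pr(T>n-j)=1 .
\]
With $n=t$, monotonicity yields $\nu_t\le1/H_t$, and hence
$\sum_{j<t}\nu_j\le Ct^{i_0}$. With $n=Kt$, the terms with $j<t$ then contribute
at most $C(K-1)^{-i_0}$, which is below $1/2$ for a large fixed integer $K$. The
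other terms contribute at most $\nu_tH_{Kt}$. Therefore $\nu_t\asymp1/H_t$.

\emph{The meeting time.} Return to the coupling, with $Y'_0=0$. At index $i$, the
drift of $w(Y_t)$ is $qb-1+(1-q)b^{-i}$, which decreases in $i$. Hence
$\Exp[w(Y_t)-w(Y'_t)]\le w(k)$.

Define $Z_0=k$ and $Z_{j+1}=Z_j+{\bf 1}\{V_j>1-\rho(Z_j)\}$. Each $Z_j$ is a
nondecreasing function of $V_0,V_1,\ldots$, and $\Exp\,w(Z_t)\ge q(b-1)t$ because
$\rho\ge qp$. The event
\[
\{\tau>t\}=\{U_j\ge(1-q)p(Z_j)\text{ and }Y'_{j+1}<Z_{j+1}\text{ for all }j<t\}
\]
is also nondecreasing in the $V_j$. On this event $Y_t=Z_t$ and
$w(Y_t)-w(Y'_t)\ge(1-1/b)w(Z_t)$.

Harris's inequality \cite{harris} states that two bounded, coordinatewise
nondecreasing functions of independent real random variables have nonnegative
covariance. We apply it conditionally on all $U_j$ and $V'_j$, which determine
$Y'$ and are independent of $Z$. This gives
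\[
q(b-1)t\,\Pr(\tau>t)\le\Exp[w(Z_t){\bf 1}\{\tau>t\}]\le\frac{w(k)}{1-1/b}.
\]

\emph{Proof of \eqref{eq:smooth}.} Put $z=w(k)/t$. The Markov property at time
$\lceil t/2\rceil$ and the trivial bound $\nu_t-h_t(k)\le\nu_t$ give
\[
0\le\nu_t-h_t(k)
\le\min\{\nu_t,\ \Pr(\tau>\lceil t/2\rceil)\,\nu_{\lfloor t/2\rfloor}\}
\le C\min(1,z)\,\nu_t .
\]
Next, consider the event that the first transmission occurs before time $t$ and
succeeds. Since $\nu$ is nonincreasing, it gives
\[
h_t(k)\ge(1-q)\bigl(1-(1-p(k))^t\bigr)\nu_t\ge c\min(1,1/z)\,\nu_t .
\]
Dividing the two bounds, we get $0\le\nu_t/h_t(k)-1\le Cz$, which is the case
$k'=0$. The first bound at $k+1$ gives
$1\ge h_t(k+1)/h_t(k)\ge h_t(k+1)/\nu_t\ge1-Cz$, which is the case $k'=k+1$.
\hfill$\blacksquare$

%---------------------------------------------------
\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}

Let $i_0=1$ and $\delta>0$. By \eqref{eq:capture}, there is a $T$ with
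$\sum_{t<T}\Exp_\x r(\X_t)\le\delta T$ for all $\x$. Cutting time into blocks of
length $T$ gives, for $\x\in\A$,
\[
\sum_{n<\ell}\Exp_\x r(\Xh_n)\le\Exp_\x\sum_{t<\sigma_\ell}r(\X_t)
\le\delta T\sum_{j\ge0}\Pr\nolimits_\x(\sigma_\ell>jT)\le\delta(C\ell+T).
\]
Hence $R(\ell)=o(\ell)$.

Now let $0<i_0<1$, so that $\kappa<0$. For $0<\varepsilon<1/2$, put
$a=1-\varepsilon$ and
\[
\Phi=\sum_{u<v}|W_u-W_v|^a .
\]
The constants below do not depend on $\varepsilon$. Subadditivity of
$y\mapsto y^a$ and Lemma~\ref{lem:drift} give $\Exp_\x|\Delta\Phi|\le C$, so
\eqref{eq:dynkin} applies to $\Phi$.

\emph{One pair.} Suppose that $D=W_u-W_v>0$. Then
$D\ge(1-1/b)W_u\ge(1-1/b)/r$, and $z=\Delta D/D$ satisfies $|z|\le C$. For $y>0$
we have $y^a\ge y(1-\varepsilon\ln y)\ge y-\varepsilon y(y-1)$. Hence
$|1+z|^a\ge1+z-C\varepsilon|z|$, the case $1+z\le0$ being trivial. By
Lemma~\ref{lem:drift},
\begin{equation}\label{eq:pair}
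\Dr|D|^a\ge D^{-\varepsilon}\bigl(\Dr D-C\varepsilon\,\Exp_\x|\Delta D|\bigr)
\ge c\,p_vD^{-\varepsilon}-C\varepsilon r^\varepsilon .
\end{equation}
A pair with $D=0$ has nonnegative drift. So, in every state, every term of $\Phi$
has drift at least $-C\varepsilon r^\varepsilon\ge-C\varepsilon$.

\emph{One return to $\A$.} Let $\x\in\A$ and $r=r(\x)$. We find one pair that
gains at least $cr^\varepsilon$ in mean before time $\sigma$, over and above this
lower bound.
\begin{itemize}
\item If exactly one user $v$ has index $0$, choose $u$ with $p_u=r$. Then
$p_v=q$ and $D\le1/r$, so \eqref{eq:pair} provides the gain in the first slot.
\item If two users $u,v$ have index $0$, then with probability at least $q^N$ all
users of index $0$ transmit. In that case $\X_1\notin\A$, and both $u$ and $v$
have index $1$. In the second slot their pair has drift at least
$\theta p(1)(w(1)-w(0))^a\ge c$.
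\end{itemize}
By Lemma~\ref{lem:return}, the mean number of slots after the first is at most
$Cr\le Cr^\varepsilon$. Therefore, for a small fixed $\varepsilon$,
\eqref{eq:dynkin} gives
\[
\Exp_\x\Phi(\Xh_1)-\Phi(\x)\ge(c-C\varepsilon)\,r^\varepsilon\ge\tfrac c2\,r .
\]

\emph{Summation.} By Lemma~\ref{lem:drift}, the change of each $W_u-W_v$ up to
time $\sigma_\ell$ has mean absolute value at most $2b\,\Exp_\x\sigma_\ell$. We
sum the last display over $\ell$ returns, and then use subadditivity and Jensen's
inequality:
\[
c\sum_{n<\ell}\Exp_\x r(\Xh_n)\le\Exp_\x\Phi(\X_{\sigma_\ell})-\Phi(\x)
\le N^2\,(2b\,\Exp_\x\sigma_\ell)^a\le C\ell^a .
\]
This proves the lemma. \hfill$\blacksquare$

\end{document}
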